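\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newproof{proof}{Proof}
\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sO}{\widetilde{O}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}
\title{On Sylvester-like matrix equations of arbitrary degree and their exact solution in nearly matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sylvester-like matrix equations, matrix partial fractions and spectral factorization all lead to the polynomial equation $A(\lambda)X(\lambda)+Y(\lambda)B(\lambda)=C(\lambda)$. Let $A$ and $B$ be arbitrary $m\times m$ matrices of degree at most $d$. We show that one can decide whether a solution of degree less than $d$ exists, and find one, deterministically in $\sO(m^\omega d)$ field operations. Up to logarithmic factors, this is the cost of one polynomial matrix product. No regularity, coprimeness or uniqueness is assumed. In characteristic other than two, it follows that every constant equation $AXD+Ef(X)B=C$, with $f$ an involutive automorphism or anti-automorphism, can be decided and solved with $\sO(m^\omega)$ operations and $O(1)$ evaluations of $f$. The polynomial equation also takes sparse problems below the matrix multiplication bound. A uniquely solvable Sylvester equation with $O(m)$ nonzero coefficients and a dense right-hand side is solved by a Las Vegas algorithm in $\sO(m^{3-1/(\omega-1)})$ expected operations. All counts refer to exact arithmetic.
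\end{abstract}
\end{frontmatter}

\section{Introduction}
Linear matrix equations with two terms underlie much of linear systems theory, and the cost of solving them is a basic question of the subject \cite{Simoncini}. Chiang \cite{Chiang} gathered several of them in the Sylvester-like matrix equation
\begin{align}\label{eq}
AX+f(X)B=C,
\end{align}
where all matrices lie in $\F^{m\times m}$ and $f$ is an additive operator which is
\begin{itemize}
\item[1.] of period two, $f(f(X))=X$,
\end{itemize}
and is either
\begin{itemize}
\item[2a.] multiplication preserving, $f(XY)=f(X)f(Y)$, or
\item[2b.] multiplication reversing, $f(XY)=f(Y)f(X)$.
\end{itemize}
The main examples are $f(X)=X$, $\overline{X}$, $X^\top$ and $X^H$. A closed-form solution is derived in \cite{Chiang} under a spectral condition that guarantees uniqueness. For a reversing operator the derivation starts, up to the sign of $\lambda$, from the identity
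\begin{align}\label{pencil}
(A+\lambda f(B))X+f(X)(B+\lambda f(A))=C+\lambda f(C),
\end{align}
which becomes a partial fraction decomposition after division by the two pencils. Such a decomposition makes sense in every degree. We therefore study the equation
\begin{align}\label{bil}
A(\lambda)X(\lambda)+Y(\lambda)B(\lambda)=C(\lambda),\qquad \deg X<b,\quad \deg Y<a.
\end{align}
Here $1\le a,b\le d$ are given integers, and $A,B,C$ are $m\times m$ polynomial matrices with $\deg A\le a$, $\deg B\le b$ and $\deg C<a+b$. Rectangular coefficients are included by padding with zeros, and larger degree bounds on the unknowns by increasing $a$ and $b$. The following cases of Eq.~\eqref{bil} are classical.
\begin{itemize}
\item[1.] For $m=1$ it is the B\'ezout equation, which the fast Euclidean algorithm solves in nearly linear time \cite{GG}.
\item[2.] For $a=b=1$ it is a pair of coupled Sylvester equations, and it contains the standard Sylvester equation.
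\item[3.] For nonsingular $A$ and $B$ it is the matrix partial fraction decomposition $A^{-1}CB^{-1}=XB^{-1}+A^{-1}Y$. It is known as the bilateral Diophantine equation in the polynomial approach to control \cite{Kucera}.
\item[4.] For a reversing operator put $f_k(\sum_{i=0}^kP_i\lambda^i)=\sum_{i=0}^kf(P_{k-i})\lambda^i$. The symmetric form of Eq.~\eqref{bil} is
\begin{align}\label{sym}
PX+f_e(X)f_d(P)=C,\qquad \deg P\le d,\quad \deg X\le e.
\end{align}
With $d=1$ and $e=0$ this is Eq.~\eqref{pencil}. With $e=d$ it is the Newton step for factoring an $f$-palindromic matrix polynomial as $Pf_d(P)$. It is used in spectral factorization \cite{JK} and for the covariances of vector ARMA processes \cite{SJK}.
\end{itemize}

Roth \cite{Roth} characterized the existence of polynomial solutions when no degree bound is imposed. Solutions of small degree were studied in \cite{Barnett,FB}, the connection with constant Sylvester equations in \cite{ES}, and numerical methods for Eq.~\eqref{sym} in \cite{HS}. To compare costs, let $2<\omega\le3$ be such that two $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations, and let $\sO$ hide logarithmic factors. The data of Eq.~\eqref{bil} consist of $O(m^2d)$ scalars, but each of the usual approaches passes through a larger object. If $A$ and $B$ are monic with coprime determinants, linearization gives a Sylvester equation of order up to $md$, which costs $\sO(m^\omega d^\omega)$ by the method of Kirrinnis \cite{Kirrinnis}. Formulas based on adjugates also need coprime determinants, and they involve matrices with about $m^3d$ coefficients. Vectorization applies to arbitrary coefficients and costs $\sO(m^{2\omega}d)$. By contrast, \emph{one-sided} problems on polynomial matrices, such as linear systems, kernels and normal forms, have been reduced to $\sO(m^\omega d)$ operations \cite{Sto03,ZLS,LNZ,NV,LNVZ}. For constant equations involving $X^\top$ or $X^H$, the algorithms of \cite{DD,DIPR} take $O(m^3)$ operations and assume unique solvability.

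In this work we prove that the two-sided problem is no more expensive than the one-sided ones. Eq.~\eqref{bil} can be decided and solved deterministically in $\sO(m^\omega d)$ operations, for arbitrary coefficients (Theorem~\ref{main}). We know of no earlier bound of this order, even for monic coefficients with coprime determinants. In characteristic other than two, Eq.~\eqref{sym} with $e\in\{d-1,d\}$ and the constant equation $AXD+Ef(X)B=C$ are then settled at the corresponding cost, with no spectral condition (Theorem~\ref{fthm}).

Passing to higher degree also pays off for constant equations. Block Krylov spaces turn a large sparse Sylvester equation into a small polynomial one. Suppose that $A$ and $B$ have $O(m)$ nonzero entries and no common eigenvalue, and that $C$ is dense. We solve $AX-XB=C$ by a Las Vegas algorithm in $\sO(m^{3-1/(\omega-1)})$ expected operations (Theorem~\ref{sparse}). This exponent is smaller than $\omega$: it is $2.5$ for classical multiplication and below $2.28$ for $\omega=2.38$. Eberly, Giesbrecht, Giorgi, Storjohann and Villard \cite{EGGSV} obtained this exponent for sparse inversion, which is the case $B=0$, $C=I$.

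Throughout, $R=\F[\lambda]$, and we count exact operations in the field $\F$. We write $F_{i*}$ and $F_{*j}$ for the rows and columns of a matrix $F$. The degree of a rational function is that of its numerator minus that of its denominator, and the degree of a matrix is the largest degree of an entry. We assume that $2md+1$ distinct elements of $\F$ are available, and in Section~5 that we can sample from a set of $cm^2$ elements, for a suitable constant $c$. A finite field that is too small is replaced by an extension of logarithmic degree \cite{Shoup}. This is harmless, because a solution of a linear system over an extension projects to a solution over $\F$.

Section~2 collects the tools. Eq.~\eqref{bil} is solved in Section~3, and the equations involving $f$ in Section~4. Section~5 treats sparse coefficients, and Section~6 concludes. One auxiliary construction is deferred to the Appendix.

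\section{Congruences between polynomial matrices}
We call a computation \emph{fast} if it is deterministic and takes $\sO(m^\omega d)$ operations. A polynomial matrix $(f_{ij})$ is \emph{light} if it has $O(m)$ rows and columns and $\deg f_{ij}\le\rho_i+\gamma_j$ for nonnegative integers with $\sum\rho_i+\sum\gamma_j=O(md)$. A matrix made of a bounded number of light blocks is light. For nonsingular $P$, the congruence $F\equiv G\pmod P$ means that $F-G=QP$ with $Q$ polynomial. Every statement below also has a transposed version, for \emph{column congruences} $F-G=PQ$. Fast arithmetic for scalar polynomials \cite{GG} is used without comment.

We recall some standard facts \cite{Kailath,LNVZ}. If $H$ is row reduced, then
\[
\deg(vH)=\max_i(\deg v_i+\deg H_{i*}),
\]
which is the predictable degree property. A reduced basis of a module of rank $r$ therefore has degree at most $\delta$ as soon as the module contains $r$ independent vectors of degree at most $\delta$. A basis of a kernel has a polynomial one-sided inverse.

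Given a shift $(s_j)$ of integers, the pivot of a nonzero row $x$ is the last entry at which $\deg x_j+s_j$ is maximal. A module of full rank has a unique \emph{shifted Popov basis} $H=(h_{ij})$. Its pivots lie on the diagonal, are monic, and exceed in degree the other entries of their columns. Its column degrees add up to $\deg\det H$. A steep shift gives the triangular Hermite basis. The zero shift gives the Popov basis, which is row reduced; in this case a vector of the module with pivot in position $j$ has degree at least $\deg h_{jj}$.

We begin with three known results, specialized to our sizes.
\begin{Theorem}\label{known}
The following computations are fast.
\begin{itemize}
\item[a.] \cite[Theorem 1.3]{NV} The shifted Popov form of a nonsingular light matrix, for any shift.
\item[b.] \cite{ZLS}, \cite[Theorems 3.3 and 4.1]{LNVZ} A row reduced basis of the left kernel of a matrix of any rank with $O(m)$ rows and columns and degree $O(d)$. The row degrees of this basis have sum $O(md)$.
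\item[c.] \cite[Proposition 15]{Sto03}, \cite[Lemma 3.3]{NV} The expansion $GP^{-1}\bmod\lambda^e$, where $P$ has order $O(m)$ and degree $O(d)$, $P(0)$ is nonsingular, and $G$ has $q=O(m)$ rows with $qe=O(md)$.
\end{itemize}
\end{Theorem}
For a matrix $(p_{ij})$ of order $k$, the bound in \cite{NV} is $\sO(k^\omega\lceil D/k\rceil)$, where $D$ is the maximum over permutations $\pi$ of $\sum_i\max(0,\deg p_{i,\pi(i)})$. A light matrix has $D=O(md)$, which gives part (a). The next three lemmas are consequences of a familiar kind, and we prove them in the form that we need.

\begin{Lemma}\label{cong}
Let $P,E,F,G$ be light matrices of compatible sizes, with $P$ nonsingular. The following tasks are fast.
\begin{itemize}
\item[a.] Compute the Popov basis $H$ and the Hermite basis of $\{x:xF\equiv0\pmod P\}$. The column degrees of each have sum at most $\deg\det P$.
\item[b.] Decide whether $XF\equiv G\pmod P$ is solvable. If it is, find a solution with $\deg X_{*j}<\deg h_{jj}$ for all $j$. Each row of this solution has the least possible degree.
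\item[c.] Compute a matrix congruent to $EF$ modulo $P$ of degree less than $\deg P$. For diagonal $P$, compute the columnwise remainder.
\end{itemize}
\end{Lemma}
\begin{proof}
Take $N>\deg\det P$ and compute the shifted Popov form of
\[
\bb P&0&0\\F&I&0\\-G&0&I\eb,
\]
with shifts $2N$, $0$ and $N$ on the three block columns. All entries of the result have degree less than $N$ and the pivots are on the diagonal, so the result has the shape
\[
\bb *&*&*\\0&H&0\\0&X&T\eb.
\]
Its last two block rows form a basis of the vectors $(0,x,v)$ with $xF\equiv vG$. Thus $H$ is the Popov basis in (a), and Theorem~\ref{known}(a) converts it to Hermite form.

The congruence in (b) is solvable exactly when $T$ is unimodular, that is, when $T=I$. Then $X$ is a solution with the stated column degrees. Suppose that a row $x$ of $X$ could be lowered in degree by subtracting a vector $h$ of the row module of $H$. Then $x$ and $h$ would have the same degree and the same pivot position $j$, so $\deg x_j\ge\deg h_{jj}$. This is a contradiction.

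Finally, $X\equiv EF\pmod P$ is equivalent to $X\bb0&I\eb\equiv\bb E&0\eb$ modulo $\bb I&-F\\0&P\eb$. Here $H$ is the Popov form of $P$, so (c) follows from (b).
\end{proof}

The choice $P=\diag(\lambda^{e_j})$ with $\sum e_j=O(md)$ has two uses. By (c), a product of light matrices is fast whenever its column degrees have known bounds of sum $O(md)$. By (b), we can solve an exact equation $XF=G$ under a bound $\deg X\le\delta=O(d)$, provided that the column degrees of $F$ and $G$ have sum $O(md)$. For this, take $e_j>\max(\delta+\deg F_{*j},\deg G_{*j})$.

\begin{Lemma}\label{quot}
Let $P$ be nonsingular, of order at most $m$ and degree at most $d$. Suppose that $GP^{-1}$ is a polynomial matrix with $O(m)$ rows, whose row degrees have known bounds of sum $O(md)$. Then computing $GP^{-1}$ is fast.
\end{Lemma}
\begin{proof}
The Hermite form gives $\det P$ up to a constant. After a translation of $\lambda$ we may assume that $P(0)$ is nonsingular. Divide the rows into $O(\log(2md))$ groups, within each of which the degree bounds plus one differ by at most a factor of two. Apply Theorem~\ref{known}(c) to each group.
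\end{proof}

\begin{Lemma}\label{fact}
Let $F$ have at most $m$ rows and columns, rank $r$, and degree at most $\delta\le d$. Let $N$ be a basis of its left kernel. There is a fast factorization $F=F_1F_2$ with $\deg F_1,\deg F_2\le\delta$, where the $r$ columns of $F_1$ form a column reduced basis of $\mathcal V=\{v:Nv=0\}$.
\end{Lemma}
\begin{proof}
Take $N$ from Theorem~\ref{known}(b). The module $\mathcal V$ has rank $r$ and contains $r$ independent columns of $F$, so it is generated by vectors of degree at most $\delta$. Compute the column Popov basis of
\[
\{v:\ N_{i*}v\equiv0\bmod\lambda^{\delta+1+\deg N_{i*}}\mbox{ for all }i\}.
\]
This module and $\mathcal V$ have the same vectors of degree at most $\delta$. By the predictable degree property, the basis columns of degree at most $\delta$ form a basis $F_1$ of $\mathcal V$. The same property gives $F=F_1F_2$ with $\deg F_2\le\delta$, and Lemma~\ref{cong} finds $F_2$.
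\end{proof}

The last tool diagonalizes the quotient by a nonsingular matrix without forming unimodular transformations, which may be too large to write down. The matrix $M$ below is the polynomial analogue of the Smith massager of Birmpilis, Labahn and Storjohann \cite{BLS}. A randomized algorithm for the polynomial Smith form at this cost is due to Storjohann \cite{Sto03}. We need a deterministic construction, and one is given in the Appendix.
\begin{Proposition}\label{cyc}
Let $B\in R^{q\times q}$ be nonsingular, with $q\le m$ and $\deg B\le d$. There is a fast computation of monic polynomials $\beta_1,\dots,\beta_q$ and a matrix $M\in R^{q\times q}$, with $\deg M_{*j}<\deg\beta_j$, such that $x\mapsto(xM_{*j}\bmod\beta_j)_j$ induces an isomorphism
\[
R^{1\times q}/R^{1\times q}B\ \longrightarrow\ \bigoplus_{j=1}^qR/(\beta_j).
\]
In particular $\sum\deg\beta_j\le md$, and $M$ is light.
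\end{Proposition}

\section{The solution of Eq.~\eqref{bil}}
We first treat nonsingular coefficients, without prescribing the exact degrees of the unknowns.
\begin{Lemma}\label{core}
Let $A\in R^{p\times p}$ and $B\in R^{q\times q}$ be nonsingular, with $p,q\le m$. Suppose that $A$, $B$, $A^{-1}$ and $B^{-1}$ have degree at most $d$, and that $\deg C=O(d)$. There is a fast algorithm which decides whether $AX+YB=C$ has a polynomial solution and, if so, finds one of degree $O(d)$. A solution exists whenever $\det A$ and $\det B$ are coprime.
\end{Lemma}
\begin{proof}
Take $M$ and $\beta_j$ from Proposition~\ref{cyc}. Its transposed version gives $W$ and $\alpha_i$ such that $y\mapsto(W_{i*}y\bmod\alpha_i)_i$ identifies $R^p/AR^p$ with $\bigoplus_iR/(\alpha_i)$. Two applications of Lemma~\ref{cong}(c) give
\[
c_j=CM_{*j}\bmod\beta_j,\qquad\gamma_{ij}=W_{i*}c_j\bmod\alpha_i.
\]
Since $\alpha_i$ divides $W_{i*}A$ and $\beta_j$ divides $BM_{*j}$, a solution can exist only if
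\begin{align}\label{gcd}
\gcd(\alpha_i,\beta_j)\mid\gamma_{ij}\quad\mbox{for all }i,j.
\end{align}
This condition holds trivially for coprime determinants. When it holds, solve the scalar congruences
\[
\beta_j\eta_{ij}\equiv\gamma_{ij}\pmod{\alpha_i},\qquad\deg\eta_{ij}<\deg\alpha_i.
\]
The tests and the solutions cost $\sum_{i,j}\sO(1+\deg\alpha_i+\deg\beta_j)=\sO(m^2d)$ in total, and the matrix $(\eta_{ij})$ is light.

By Lemma~\ref{cong}(b) we find columns $y_j$ with $W_{i*}y_j\equiv\eta_{ij}\pmod{\alpha_i}$ for all $i$. They have degree less than $d$, because the solutions of the homogeneous congruence form the module $AR^p$. All coordinates of $c_j-\beta_jy_j$ in $\bigoplus_iR/(\alpha_i)$ vanish. Hence
\[
u_j=A^{-1}(c_j-\beta_jy_j)
\]
is a polynomial vector, of degree less than $\deg\beta_j+2d$. Lemma~\ref{quot} computes all the $u_j$.

Using Lemma~\ref{cong}(b) again, find $X$ of degree less than $d$ with $XM_{*j}\equiv u_j\pmod{\beta_j}$ for all $j$. Then $(C-AX)M_{*j}\equiv c_j-Au_j\equiv0\pmod{\beta_j}$. Therefore $Y=(C-AX)B^{-1}$ is polynomial. It has degree $O(d)$ and is computed by Lemma~\ref{quot}.
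\end{proof}

For arbitrary coefficients there are two further difficulties. The kernels of $A$ and $B$ impose conditions of their own, and their bases may contain vectors of degree about $md$. Also, the degree bounds in Eq.~\eqref{bil} must be met exactly.

\begin{Theorem}\label{main}
Let $1\le a,b\le d$, and let $A,B,C\in R^{m\times m}$ be any matrices with $\deg A\le a$, $\deg B\le b$ and $\deg C<a+b$. A deterministic algorithm decides whether Eq.~\eqref{bil} has a solution, and finds one if it does, in $\sO(m^\omega d)$ field operations.
\end{Theorem}
\begin{proof}
Let $r$ and $r'$ be the ranks of $A$ and $B$. Empty blocks are allowed in what follows.

\emph{Step 1: normalization at infinity.}
Two applications of Lemma~\ref{fact} to each coefficient give
\[
A=A_1(A_2A_3),\qquad B=(B_1B_2)B_3.
\]
Here $A_2$ and $B_2$ are nonsingular of orders $r$ and $r'$. The factors $A_1,B_1$ are column reduced and have polynomial left inverses, while $A_3,B_3$ are row reduced and have polynomial right inverses. The matrices $A_i$ and $A_2A_3$ have degree at most $a$, and the matrices $B_i$ and $B_1B_2$ have degree at most $b$.

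Choose $\lambda_0\in\F$ which is not a root of $\det A_2\det B_2$. Then $A(\lambda_0)$ and $B(\lambda_0)$ have ranks $r$ and $r'$. Substitute $\lambda_0+1/\lambda$ for $\lambda$, and multiply $A,B,C,X,Y$ by $\lambda^a,\lambda^b,\lambda^{a+b-1},\lambda^{b-1},\lambda^{a-1}$, respectively. This gives an equivalent instance of Eq.~\eqref{bil}. After permuting rows and columns we have
\[
A=\bb A_{11}&A_{12}\\A_{21}&A_{22}\eb,\qquad B=\bb B_{11}&B_{12}\\B_{21}&B_{22}\eb,
\]
where $A_{11}$ has order $r$ and an invertible coefficient of $\lambda^a$, and $B_{11}$ has order $r'$ and an invertible coefficient of $\lambda^b$. Thus
\begin{align}\label{inv}
\deg A_{11}^{-1}\le-a,\qquad\deg B_{11}^{-1}\le-b.
\end{align}
Recompute the factorizations for the new $A$ and $B$. Also compute a row reduced basis $N$ of the left kernel of $A$, and a column reduced basis $K$ of the right kernel of $B$. Let $\varepsilon_j=\deg K_{*j}$.

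\emph{Step 2: reduction to $CK=0$ and $NC=0$.}
If $(X,Y)$ solves Eq.~\eqref{bil}, then $Z=XK$ satisfies
\begin{align}\label{oneside}
AZ=CK,\qquad\deg Z_{*j}<b+\varepsilon_j.
\end{align}
The first block row of this equation has the form $A_{11}Z'+A_{12}Z''=G$, with $G$ light. Find a solution $Z''$ of least column degrees to the column congruence $A_{12}Z''\equiv G$ modulo $A_{11}$. If there is none, or if it violates the degree bounds, then Eq.~\eqref{oneside} is inconsistent. Otherwise $Z'=A_{11}^{-1}(G-A_{12}Z'')$ is polynomial and obeys the bounds by \eqref{inv}, and Lemma~\ref{quot} computes it. Now test whether $AZ=CK$. Since $A$ has rank $r$, the product $AZ$ is determined by its first block row. So a failure of this test also proves inconsistency.

Suppose that $Z$ solves Eq.~\eqref{oneside}. We claim that $X_0K=Z$ for some $X_0$ of degree less than $b$. A polynomial solution exists because $K$ has a left inverse. Let $x$ be a row of such a solution, of degree $\delta\ge b$ and with leading coefficient $x_\delta$. Let $K_\infty$ be the matrix of leading column coefficients of $K$, and let $B_\infty$ be the coefficient of $\lambda^b$ in $B$. The bounds in \eqref{oneside} give $x_\delta K_\infty=0$, and $BK=0$ gives $B_\infty K_\infty=0$. The ranks of $B_\infty$ and $K_\infty$ are $r'$ and $m-r'$, so $x_\delta=vB_\infty$ for a constant row $v$. Replacing $x$ by $x-\lambda^{\delta-b}vB$ lowers its degree and does not change $xK$. This proves the claim, and Lemma~\ref{cong} finds such an $X_0$.

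Replace $C$ by $C-AX_0$. The new problem is equivalent to the old one and has $CK=0$. The transposed construction either proves inconsistency or gives $Y_0$ of degree less than $a$ with $NY_0B=NC$. Replacing $C$ by $C-Y_0B$ gives $NC=0$ and preserves $CK=0$.

\emph{Step 3: the remaining obstruction.}
By Lemma~\ref{fact} and the predictable degree property, we now have $C=A_1\widehat CB_3$ with $\widehat C$ polynomial of degree less than $2d$. Lemma~\ref{cong} computes $\widehat C$. Multiply Eq.~\eqref{bil} by a left inverse of $A_1$ and a right inverse of $B_3$. This shows that it can be consistent only if
\begin{align}\label{first}
A_2X'+Y'B_2=\widehat C
\end{align}
has a polynomial solution. If $\check A_1$ and $\check A_3$ are the leading $r\times r$ blocks of $A_1$ and $A_3$, then $A_{11}=\check A_1A_2\check A_3$. Hence $A_2^{-1}=\check A_3A_{11}^{-1}\check A_1$ has degree at most $d$, and so does $B_2^{-1}$. Thus Lemma~\ref{core} applies to Eq.~\eqref{first}. Assume that it returns a solution $(X',Y')$. We show that Eq.~\eqref{bil} is then consistent by constructing a solution.

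\emph{Step 4: a solution of degree $O(d)$.}
Write
\[
A_2A_3=\bb A_s&A_t\eb,\qquad B_1B_2=\bb B_s\\B_t\eb,
\]
with $A_s$ and $B_s$ square. Since $A_{11}=\check A_1A_s$, we have $\deg A_s^{-1}\le0$, and likewise $\deg B_s^{-1}\le0$. A right inverse of $A_3$ and a left inverse of $B_1$ show that the equations
\[
A_sU_s+A_tU_t=A_2,\qquad V_sB_s+V_tB_t=B_2
\]
have polynomial solutions. Read them as congruences modulo $A_s$ and $B_s$. Lemma~\ref{cong}(b) gives light matrices $U_t$ and $V_t$. The corresponding $U_s$ and $V_s$ may be large and are not computed. By Lemma~\ref{cong}(c), find $X_t$ and $Y_t$ of degree less than $d$ such that
\[
U_tX'=X_t+Q_1B_s,\qquad Y'V_t=Y_t+A_sQ_2
\]
for some polynomial $Q_1,Q_2$. Substitution in Eq.~\eqref{first} shows that
\begin{align}\label{second}
A_sX_s+Y_sB_s=\widehat C-A_tX_t-Y_tB_t
\end{align}
is satisfied by $X_s=U_sX'+Q_2B_t$ and $Y_s=Y'V_s+A_tQ_1$. A second application of Lemma~\ref{core} therefore finds a solution $(X_s,Y_s)$ of Eq.~\eqref{second} of degree $O(d)$. The matrices
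\[
X=\bb X_s\\X_t\eb B_3,\qquad Y=A_1\bb Y_s&Y_t\eb
\]
have degree $O(d)$ and satisfy
\begin{align}\label{three}
AX+YB=C,\qquad XK=0,\qquad NY=0.
\end{align}

\emph{Step 5: the degree bounds.}
The substitution $(X,Y)\mapsto(X+QB,Y-AQ)$ preserves \eqref{three}. First divide the top $r$ rows of $Y$ on the left by $A_{11}$, and let $Q$ be the quotient padded with zero rows. The top rows of the new $Y$ have degree less than $a$. Since $NY=0$, the other rows are obtained from them by multiplication with $A_{21}A_{11}^{-1}$, which has degree at most zero. Hence $\deg Y<a$.

Next divide the first $r'$ columns of $X$ on the right by $B_{11}$, and let $-Q$ be the quotient padded with zero columns. In the same way we obtain $\deg X<b$. Write $Y=\bb Y_1&Y_2\eb$, where $Y_1$ has $r'$ columns. The second substitution did not change $Y_2$, so $\deg Y_2<a$. The first $r'$ columns of $YB=C-AX$ now show that $\deg(Y_1B_{11})<a+b$. By \eqref{inv}, $\deg Y_1<a$.

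Both divisions are fast by Newton iteration, since the divisors have invertible leading coefficients and the dividends have degree $O(d)$. It remains to add $(X_0,Y_0)$ and undo Step~1.
\end{proof}

\begin{Remark}
Eq.~\eqref{bil} contains polynomial matrix multiplication. For $A=\bb I&-F\\0&I\eb$, $B=0$, $C=\bb0\\G\eb$ and $b>\deg F+\deg G$, the only possible $X$ is $\bb FG\\G\eb$. Any improvement of Theorem~\ref{main} beyond logarithmic factors would thus improve the bound $\sO(m^\omega d)$ for products.
\end{Remark}

\section{The solution of Eq.~\eqref{eq} without spectral conditions}
In this section the characteristic of $\F$ is not two. Consider the constant equation
\begin{align}\label{geq}
AXD+Ef(X)B=C,
\end{align}
which contains Eq.~\eqref{eq}. We use the familiar device of treating $f(X)$ as a second unknown and averaging afterwards; compare \cite{DD,DIPR}. Put
\[
(A',D',E',B')=\begin{cases}(f(A),f(D),f(E),f(B))&\mbox{in case (2a)},\\(f(D),f(A),f(B),f(E))&\mbox{in case (2b)}.\end{cases}
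\]
If $X$ solves Eq.~\eqref{geq}, then $(X,f(X))$ solves the linear system
\begin{align}\label{pair}
AXD+EYB=C,\qquad A'YD'+E'XB'=f(C).
\end{align}
Conversely, if $(X,Y)$ solves \eqref{pair}, then so does $(f(Y),f(X))$. Hence $(X+f(Y))/2$ solves Eq.~\eqref{geq}.

The system \eqref{pair} is the block diagonal part of $\mathcal{AXD}+\mathcal{EXB}=\mathcal C$, where
\[
\mathcal A=\bb A&0\\0&A'\eb,\quad\mathcal D=\bb D&0\\0&D'\eb,\quad\mathcal E=\bb0&E\\E'&0\eb,\quad\mathcal B=\bb0&B'\\B&0\eb,
\]
$\mathcal C=\diag(C,f(C))$, and $X,Y$ are the diagonal blocks of $\mathcal X$. The off-diagonal blocks of $\mathcal X$ satisfy a separate homogeneous system, so the two problems are equivalent. In $O(m^\omega)$ operations, Gaussian elimination either shows that $\bb\mathcal A&\mathcal E\eb W=\mathcal C$ is inconsistent, and with it Eq.~\eqref{geq}, or gives its general solution
\[
W=\bb W_0\\W_1\eb-\bb K_0\\K_1\eb Z,\qquad Z\mbox{ arbitrary}.
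\]
We need the two blocks of $W$ to equal $\mathcal{XD}$ and $\mathcal{XB}$. This is the equation
\[
(K_0+\lambda K_1)Z+\mathcal X(\mathcal D+\lambda\mathcal B)=W_0+\lambda W_1,
\]
an instance of Eq.~\eqref{bil} with $a=b=1$ and dimensions at most $4m$.

Now consider Eq.~\eqref{sym} with $e\in\{d-1,d\}$. Since $f_{d+e}(PX)=f_e(X)f_d(P)$, it can be consistent only if $\deg C\le d+e$ and $f_{d+e}(C)=C$. In that case apply Theorem~\ref{main}, with $a=b=e+1$, to $PX+Yf_d(P)=C$. Every solution of Eq.~\eqref{sym} gives a solution of this equation. Conversely, a solution $(X,Y)$ gives the solution $(X+f_e(Y))/2$ of Eq.~\eqref{sym}. We have proved the following result.

\begin{Theorem}\label{fthm}
Suppose that the characteristic of $\F$ is not two, and that $f$ is additive with properties (1) and (2a) or (2b). For arbitrary coefficients, one can deterministically decide consistency of the following equations and find a solution when there is one:
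\begin{itemize}
\item[a.] Eq.~\eqref{geq}, and in particular Eq.~\eqref{eq}, with $\sO(m^\omega)$ operations and $O(1)$ evaluations of $f$;
\item[b.] Eq.~\eqref{sym}, for multiplication reversing $f$, $d\ge1$ and $e\in\{d-1,d\}$, with $\sO(m^\omega d)$ operations and $O(d)$ evaluations of $f$.
\end{itemize}
\end{Theorem}

\section{Some further results for sparse coefficients}
We turn to the constant equation
\begin{align}\label{syl}
\mathcal S(X):=AX-XB=C,
\end{align}
where $A,B\in\F^{m\times m}$ have coprime characteristic polynomials and $C$ is arbitrary. Suppose that a product of $A$ or $B^\top$ with a vector costs at most $\mu\ge m$ operations. Fix an even block size $k$ with $2\le k\le m$, and put
\[
\tau=\lceil2m/k\rceil,\qquad t=2\tau,\qquad\mathcal T=m^2\mu/k+m^2k^{\omega-2}.
\]
The results of Sections~2 and~3 will be applied with $(k,t)$ in place of $(m,d)$. Note that $kt=O(m)$, and that $tm\mu$ and $k^\omega t^2$ are $O(\mathcal T)$.

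Regard $\F^m$ as an $R$-module on which $\lambda$ acts as $A$. Let $\alpha_1,\dots,\alpha_m$ be its invariant factors, with $\alpha_{i+1}\mid\alpha_i$, and let $\nu=\sum_{i\le k}\deg\alpha_i$. Call a pair $U\in\F^{m\times k}$, $W\in\F^{k\times m}$ \emph{good} if the block Hankel matrix $(WA^{i+j}U)_{0\le i,j<t}$ has rank at least $\nu$.

Dense generic projections are analysed in \cite{KV}, but they are too expensive to apply here. The cheap projections of \cite{EGGSV} require a preconditioning of $A$ that changes its eigenvalues, which Eq.~\eqref{syl} does not allow. We use instead a network that can represent every sparse matrix. The idea of factoring sparse matrices through such networks appears in \cite{Dao}.

\begin{Lemma}\label{proj}
With $O(m\log m)$ random field elements one can choose $U$ and $W$ such that each can be applied to a vector in $O(m\log m)$ operations, and the pair is good with probability at least $3/4$.
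\end{Lemma}
\begin{proof}
We first show that a good pair exists. Let $\mathcal K_0=\bigoplus_{i\le k}Rv_i$ be a direct summand of $\F^m$ with $Rv_i\cong R/(\alpha_i)$. For $i>k/2$ we have $\deg\alpha_i\le\tau$. There are at most $m/\tau\le k/2$ pairs $(\ell,j)$ with $\ell\le k/2$ and $1\le j\le(\deg\alpha_\ell)/\tau$. Assign a different index $i$ with $k/2<i\le k$ to each pair, and set $u_i=v_i+A^{j\tau}v_\ell$. Set $u_i=v_i$ for the other indices $i\le k$.

Consider the span of the vectors $A^nu_i$ with $n<t$. For $\ell\le k/2$ it contains $A^nv_\ell$ for all $n<2\tau$. If $i$ is assigned to $(\ell,j)$, then $\alpha_i(A)u_i=\alpha_i(A)A^{j\tau}v_\ell$. So the span contains $p(A)v_\ell$ for a monic $p$ of each degree in $[(j+1)\tau,(j+2)\tau)$. It therefore contains $Rv_\ell$ for every $\ell\le k/2$, and then also $Rv_i$ for $k/2<i\le k$. Thus it equals $\mathcal K_0$. The dual module of $\mathcal K_0$ is isomorphic to $\mathcal K_0$. The same construction in the dual gives $W$ for which $c\mapsto(WA^nc)_{n<t}$ is injective on $\mathcal K_0$. This $W$ and $U=[u_1,\dots,u_k]$ form a good pair.

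Some minor of order $\nu$ of the Hankel matrix is therefore a nonzero polynomial in the entries of $U$ and $W$. It has degree $\nu\le m$ in each of the two matrices. Choose a monomial of it and set all variables outside that monomial to zero. The polynomial remains nonzero. Hence, over the algebraic closure, the minor is nonzero at a pair in which $U$ and $W$ have at most $m$ nonzero entries each.

Let $m'$ be the power of two with $m\le m'<2m$. A matrix of order $m'$ with at most $m'$ nonzero entries has the form $\Sigma_1D\Sigma_2^\top$, where $D$ is diagonal and all columns of $\Sigma_1,\Sigma_2$ are unit vectors. Each such $\Sigma$ factors as
\[
\Sigma=\Pi_1D_1(I-D_2Z)^{-1}\Pi_2,
\]
where $Z$ is the lower shift matrix, $D_1,D_2$ are diagonal, and $\Pi_1,\Pi_2$ are permutation matrices. Indeed, $\Pi_2$ groups the inputs by destination, $(I-D_2Z)^{-1}$ forms running sums in each group, $D_1$ keeps the last sum of each group, and $\Pi_1$ delivers these sums. By the Bene\v{s} network \cite{Benes}, every permutation matrix is a product of $O(\log m)$ matrices with fixed patterns of two entries per row.

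Replace the entries of these patterns and of the diagonal matrices by $O(m\log m)$ independent parameters $\theta$. We obtain a matrix $T(\theta)$, polynomial of degree $O(m)$ in $\theta$, which specializes to every matrix with at most $m'$ nonzero entries. Each specialization can be applied to a vector in $O(m\log m)$ operations. Take $U$ and $W$ to be leading submatrices of two independent copies of $T(\theta)$. The minor becomes a nonzero polynomial of degree $O(m^2)$ in the parameters, and the Schwartz--Zippel lemma finishes the proof.
\end{proof}

For a polynomial matrix $\Xi=\sum\Xi_i\lambda^i$ with $k$ rows, write $U[\Xi]=\sum A^iU\Xi_i$. Let $\mathcal K$ be the submodule of $\F^m$ generated by the columns of $U$.

\begin{Lemma}\label{coord}
Let the pair from Lemma~\ref{proj} be good. The following can be computed in $\sO(\mathcal T)$ operations:
\begin{itemize}
\item[a.] the column Popov basis $P$ of $\{\xi\in R^k:U[\xi]=0\}$, which has degree at most $t$ and determinant $\alpha_1\cdots\alpha_k$;
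\item[b.] a divisor $g$ of $\alpha_1$ with $\deg g\le m/k$ and $g(A)\F^m\subseteq\mathcal K$;
\item[c.] for each of $O(m)$ given vectors $c\in\mathcal K$, a vector $\xi$ of degree less than $t$ with $h(A)U[\xi]=c$, where $h$ is a given polynomial of degree at most $t$ coprime to $\alpha_1$.
\end{itemize}
\end{Lemma}
\begin{proof}
The submodule $\mathcal K$ has $k$ generators, so it has at most $k$ nontrivial invariant factors, and they divide $\alpha_1,\dots,\alpha_k$ respectively. Since the pair is good, $\dim\mathcal K=\nu$ and its invariant factors are exactly $\alpha_1,\dots,\alpha_k$. For the same reason, the columns of $A^iU$ with $i<t$ span $\mathcal K$, and the rows of $WA^i$ with $i<t$ span its dual. Hence both $P$ and the Popov basis $L$ of
\[
\mathcal L=\Big\{p\in R^{1\times k}:\ \sum_ip_iWA^i\mbox{ vanishes on }\mathcal K\Big\}
\]
have degree at most $t$. Take $g=\alpha_k$, which is the greatest common divisor of the entries of $P$. The spaces $g(A)\mathcal K\subseteq g(A)\F^m$ both have dimension $\nu-k\deg g$, so they coincide. This gives the properties stated in (a) and (b).

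We compute $L$ by matrix Pad\'e approximation. Form $S=\sum_{i<2t}WA^iU\lambda^{2t-i}$. A row $p$ of degree at most $t$ lies in $\mathcal L$ exactly when $\sum_ip_iWA^{i+j}U=0$ for $j<t$. This is equivalent to $pS\equiv q\pmod{\lambda^{2t+1}}$ for some $q$ of degree at most $t$. In that case $q=p\,(S-\lambda^{2t+1}W(\lambda I-A)^{-1}U)$, which depends $R$-linearly on $p$. Compute the Popov basis of all solutions $(p,q)$ of the congruence. The first components of its rows of degree at most $t$ are then independent and generate $\mathcal L$. Their Popov form is $L$.

For $c\in\mathcal K$, the vector
\[
\psi(c)=LW(\lambda I-A)^{-1}c
\]
is polynomial. It equals the polynomial part of $L\sum_{i<t}WA^ic\,\lambda^{-i-1}$. Since $\psi(Ac)=\lambda\psi(c)-LWc$, the map $\psi$ induces a module homomorphism $\mathcal K\to R^k/LR^k$. This homomorphism is injective. Indeed, if $\psi(c)\in LR^k$, then $W(\lambda I-A)^{-1}c$ is a polynomial of negative degree, so it vanishes and $c=0$. Therefore $h(A)U[\xi]=c$ is equivalent to the column congruence
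\[
h\,\psi(U)\,\xi\equiv\psi(c)\pmod L.
\]
With $h=1$ and $c=0$, Lemma~\ref{cong}(a) gives $P$, and then $g$. In (c), the operator $h(A)$ is invertible on $\mathcal K$, so a solution of degree less than $t$ exists, and Lemma~\ref{cong}(b) finds one. Forming all vectors $WA^ic$ costs $\sO(tm\mu)$. We process the vectors $c$ in $O(t)$ batches of $k$, at a cost of $\sO(k^\omega t)$ per batch.
\end{proof}

\begin{Theorem}\label{sparse}
Let $A,B\in\F^{m\times m}$ have coprime characteristic polynomials. Suppose that $A$ and $B^\top$ can be applied to a vector in $\mu$ operations, where $m\le\mu\le m^{\omega-1}$. For every $C$, a Las Vegas algorithm solves Eq.~\eqref{syl} in
\[
\sO\big(m^2\mu^{(\omega-2)/(\omega-1)}\big)
\]
expected field operations. For $\mu=\sO(m)$ this is $\sO(m^{3-1/(\omega-1)})$.
\end{Theorem}
\begin{proof}
Choose $k$ within a constant factor of $\mu^{1/(\omega-1)}$, so that $\sO(\mathcal T)$ is the stated bound. Apply Lemma~\ref{proj} to $A$ and to $B^\top$, and suppose that both pairs are good. Lemma~\ref{coord} gives $P$, $g_A$ and a column space $\mathcal K_A$ for $A$. Its transposed version gives $Q$, $g_B$ and a row space $\mathcal K_B$ for $B$. Here $\mathcal K_B$ is generated by the rows of a matrix $V\in\F^{k\times m}$, and $\sum_jQ_jVB^j=0$.

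We use the identity behind the closed forms of Jameson \cite{Jameson} and Chiang \cite{Chiang}. For a polynomial $h=\sum h_i\lambda^i$,
\[
h(A)Z-Zh(B)=\mathcal S(\Delta_h(Z)),\qquad\Delta_h(Z)=\sum_ih_i\sum_{j=0}^{i-1}A^jZB^{i-1-j}.
\]
If $h=h_0+\lambda\tilde h$, then $\Delta_h(Z)=A\Delta_{\tilde h}(Z)+Z\tilde h(B)$. Thus Horner's rule computes $\Delta_h(Z)$, $h(A)Z$ and $Zh(B)$ in $O(tm\mu)$ operations when $\deg h=O(t)$.

Since $g_A$ and $g_B$ are coprime, there is $h$ of degree $O(t)$ with $g_A\mid h$ and $g_B\mid1-h$. Then
\[
C=h(A)C+C(I-h(B))-\mathcal S(\Delta_h(C)).
\]
The first term has its columns in $\mathcal K_A$, and the second has its rows in $\mathcal K_B$. By linearity and symmetry, it suffices to treat a right-hand side $C_1$ with columns in $\mathcal K_A$.

By Lemma~\ref{coord}(c), find $\Xi$ of degree less than $t$ such that $Z=U[\Xi]$ satisfies $g_B(A)Z=C_1$. Then
\[
C_1=\mathcal S(\Delta_{g_B}(Z))+Zg_B(B).
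\]
The $kt=O(m)$ rows of the matrices $\Xi_ig_B(B)$ lie in $\mathcal K_B$. The transposed version of Lemma~\ref{coord}(c) gives $k\times k$ matrices $G_{ij}$ with $\Xi_ig_B(B)=\sum_{j<t}G_{ij}VB^j$. Thus $Zg_B(B)=\Phi(G)$, where
\[
G(x,y)=\sum G_{ij}x^iy^j,\qquad\Phi(G):=\sum A^iUG_{ij}VB^j.
\]

The matrices $P$ and $Q$ are reduced, so their inverses have degree at most zero. Their determinants are coprime. By Lemma~\ref{core}, in $\sO(k^\omega t)$ operations we find $X_1,Y_1$ of degree $O(t)$ with
\[
P(\lambda)X_1(\lambda)+Y_1(\lambda)Q(\lambda)=G(\lambda,\lambda).
\]
It follows that
\[
G(x,y)-P(x)X_1(x)-Y_1(y)Q(y)=(x-y)H(x,y),
\]
where $H$ has degree $O(t)$ in each variable and is found in $O(k^2t^2)$ operations. The map $\Phi$ annihilates $P(x)X_1(x)$ and $Y_1(y)Q(y)$, and $\Phi((x-y)H)=\mathcal S(\Phi(H))$. Hence $\Delta_{g_B}(Z)+\Phi(H)$ solves $\mathcal S(X)=C_1$. Horner's rule, first on the right and then on the left, computes $\Phi(H)$ in $\sO(tm\mu)$ operations.

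Finally, check the computed solution of Eq.~\eqref{syl} in $O(m\mu)$ operations. Start again if the check fails, or if an earlier step fails or exceeds its cost bound. Each trial succeeds with probability at least $1/2$.
\end{proof}

\begin{Remark}
Let $\F=\mathbb R$ or $\mathbb C$, let $f$ be one of the four operators named in Section~1, and let $A$, $B$ and their transposes be applicable to a vector in $\mu$ operations. The bound of Theorem~\ref{sparse} extends to Eq.~\eqref{eq} in the following cases, whose spectral hypotheses are the sufficient conditions of \cite{Chiang}.
\begin{itemize}
\item[a.] The operator $f$ is multiplication preserving, and $f(A)A$ and $f(B)B$ have no common eigenvalue. As shown in \cite{Chiang}, the unique solution satisfies $f(A)AX-Xf(B)B=f(A)C-f(C)B$.
\item[b.] The operator $f$ is multiplication reversing, the two pencils in Eq.~\eqref{pencil} are regular with disjoint spectra, and $(A+f(B))^{-1}$ can also be applied in $\mu$ operations. Put $M=A+f(B)$, $N=A-f(B)$ and $C_\pm=C\pm f(C)$. The system \eqref{pair} is then uniquely solvable and is equivalent to $MX+Yf(M)=C_+$, $NX-Yf(N)=C_-$. Eliminating $Y$ gives the uniquely solvable equation
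\[
(M^{-1}N)X+Xf(NM^{-1})=M^{-1}\big(C_-+C_+f(NM^{-1})\big).
\]
\end{itemize}
\end{Remark}

\section{Concluding Remark}
Up to logarithmic factors, the two-sided polynomial equation \eqref{bil} can be decided and solved at the cost of multiplying its coefficients, whatever their ranks and spectra. In characteristic other than two, the same holds for the Sylvester-like equations of Section~4. For uniquely solvable sparse Sylvester equations, passing to a polynomial equation gives a randomized method with exponent smaller than $\omega$.

These results count field operations. They make no claim about floating-point stability or the growth of rational numbers. Degree bounds smaller than those in Eq.~\eqref{bil} are not covered, and we do not know whether Theorem~\ref{sparse} remains true when $A$ and $B$ share eigenvalues.

\section*{Appendix: Proof of Proposition~\ref{cyc}}
We use one more known result \cite[Chapter 7]{Sto00}. Let $u$ be a nonconstant monic polynomial. The Smith form of a $k\times k$ matrix over $R/(u)$, with its entries normalized as monic divisors of $u$, can be computed deterministically in $\sO(k^\omega\deg u)$ operations, together with invertible transformation matrices. We halve the number of generators while allowing the degree of the modulus to double. This exchange of dimension for precision is also used in \cite{BLS}.

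After bordering $B$ with an identity block, we may assume that its order is $m$, a power of two with $m\ge2$. Let $\mathcal M=R^{1\times m}/R^{1\times m}B$ have invariant factors $\beta_1,\dots,\beta_m$, with $\beta_{j+1}\mid\beta_j$, and put $n=md$. We proceed through the stages $k=m,m/2,\dots,2$. At stage $k$ we hold a $k\times m$ matrix $F$ of degree less than $d$. Its rows generate a direct summand $\mathcal N$ of $\mathcal M$ with invariant factors $\beta_1,\dots,\beta_k$. We also hold generators of cyclic modules of orders $\beta_{k+1},\dots,\beta_m$ whose direct sum is a complement of $\mathcal N$. Initially $F=I$.

Compute the Hermite basis $H$ of $\{x:xF\equiv0\pmod B\}$, and identify $\mathcal N$ with $R^{1\times k}/R^{1\times k}H$. Let $h_1,\dots,h_k$ be the diagonal entries of $H$, and let $e_j$ denote the $j$th unit row. Assume first that $k\ge4$.

\medskip\noindent\emph{1. A modulus for the small invariant factors.}
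Let $t_1,\dots,t_k$ be the invariant factors of $\diag(h_i)$, with $t_{\ell+1}\mid t_\ell$. To obtain them, start from $t_0=0$ and $t_\ell=1$ for $\ell\ge1$. Insert each $h_i$ by the simultaneous updates
\[
t_\ell\leftarrow\operatorname{lcm}(t_\ell,\gcd(t_{\ell-1},h_i)),\qquad1\le\ell\le k.
\]
This costs $\sO(kn)$ in total. Put $g=t_{k/4}^3$, so that $\deg g\le12n/k$.

Let $p$ be irreducible, with valuation $v_p$. The greatest common divisor of the minors of $H$ of order $3k/4$ is $\prod_{j>k/4}\beta_j$. It divides each principal minor of that order, and these are products of the $h_i$. Therefore
\[
\tfrac k4\,v_p(\beta_{k/2})\le\sum_{j>k/4}v_p(\beta_j)\le\sum_{j>k/4}v_p(t_j)\le\tfrac{3k}4\,v_p(t_{k/4}).
\]
Hence $\beta_j\mid g$ for all $j>k/2$.

\medskip\noindent\emph{2. Splitting off the small factors.}
Compute $U$ and $V$, invertible modulo $g^2$ and of degree at most $2\deg g$, with
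\[
UHV\equiv\diag(\gcd(\beta_j,g^2))\pmod{g^2}.
\]
If $g=1$, take $U=V=I$. Let $j>k/2$. The $j$th diagonal entry is $\beta_j$, so $\beta_j$ divides both $U_{j*}H$ and $HV_{*j}$. Thus $w_j=U_{j*}H/\beta_j$ is a polynomial row, with $\beta_jw_j=0$ in $\mathcal N$. Also $\pi_j(x)=xV_{*j}\bmod\beta_j$ is well defined on $\mathcal N$. Since $g$ divides $g^2/\beta_j$, we have
\begin{align}\label{dual}
w_jV\equiv e_j\pmod g.
\end{align}
It follows that $\pi_i(w_j)=\delta_{ij}$ for $i,j>k/2$. Consequently
\[
\mathcal N=\mathcal N'\oplus\bigoplus_{j>k/2}Rw_j,\qquad Rw_j\cong R/(\beta_j),
\]
where $\mathcal N'$ is the common kernel of the $\pi_j$. By uniqueness of elementary divisors, $\mathcal N'$ has invariant factors $\beta_1,\dots,\beta_{k/2}$. The projection onto $\mathcal N'$ is $x\mapsto xE$, where $E=I-\sum_{j>k/2}V_{*j}w_j$. The column degrees of $UH$ and $E$ have sum $O(n)$, so all these matrices are light and are computed fast.

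\medskip\noindent\emph{3. Generators for the remaining summand.}
For an irreducible $p$, let $i_1<\dots<i_r$ be the indices $i$ with $p\mid h_i$. Then $p\mid t_\ell$ exactly when $\ell\le r$. We construct rows $z_\ell$ such that $z_\ell\equiv e_{i_\ell}\pmod p$ for every $p\mid t_\ell$, without factoring.

For each $i$, the polynomials $c_i=\gcd(t_1,h_i^n\bmod t_1)$ and $t_1/c_i$ are coprime. Let $\epsilon_i$ be congruent to $1$ modulo $c_i$ and to $0$ modulo $t_1/c_i$. Starting from $\theta_{\ell,1}=\delta_{\ell1}$ and $\theta_{0,i}=0$, compute
\[
\theta_{\ell,i+1}=(1-\epsilon_i)\theta_{\ell,i}+\epsilon_i\theta_{\ell-1,i}\bmod t_\ell.
\]
Modulo $p\mid t_\ell$, the polynomial $\theta_{\ell,i}$ is $1$ if exactly $\ell-1$ of $h_1,\dots,h_{i-1}$ are divisible by $p$, and is $0$ otherwise. So we can take $z_\ell=(\epsilon_i\theta_{\ell,i}\bmod t_\ell)_i$. Each $\epsilon_i$ is reduced successively modulo $t_1,t_2,\dots$. Since $\sum\deg t_\ell\le n$, the total cost is $\sO(kn)$.

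Let $t'_\ell$ be the largest divisor of $t_\ell$ coprime to $g$, and compute $V^{-1}\bmod g$ by Lemma~\ref{cong}(b). Chinese remaindering gives a light matrix $G$ with $k/2$ rows such that
\[
G_{\ell*}\equiv e_\ell V^{-1}\pmod g,\qquad G_{\ell*}\equiv z_\ell\pmod{t'_\ell}.
\]
We claim that the rows of $G$, the rows of $H$ and the $w_j$ together generate $R^{1\times k}$. It suffices to show that they have rank $k$ modulo each irreducible $p$. If $p\mid g$, then by \eqref{dual} they include all rows of $V^{-1}$. If $p\nmid g$, then $r<k/4$ and they include $e_{i_1},\dots,e_{i_r}$. These rows and the rows $H_{i*}$ with $p\nmid h_i$ form a triangular matrix that is invertible modulo $p$. This proves the claim.

Applying the projection, we see that the rows of $GE$ generate $\mathcal N'$. By Lemma~\ref{cong}(c), record the rows $w_jF$ modulo $B$ and replace $F$ by $GEF$ modulo $B$. This completes the stage.

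\medskip
At the stage $k=2$, take $g=\det H$ and carry out part~2 for both $j=1$ and $j=2$. We now have an $m\times m$ matrix $F^*$, of degree less than $d$, whose rows generate cyclic summands of orders $\beta_1,\dots,\beta_m$ with direct sum $\mathcal M$. Its module of relations modulo $B$ has the Popov basis $\diag(\beta_j)$. Solve $MF^*\equiv I\pmod B$ by Lemma~\ref{cong}(b). Then $\deg M_{*j}<\deg\beta_j$, and $x\mapsto xM$ is the inverse of the isomorphism $\bigoplus_jR/(\beta_j)\to\mathcal M$ defined by $F^*$. There are $\log_2m$ stages and each is fast, so the proposition follows.

\end{document}
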